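# Efficient local polynomial regression for randomly pooled response data

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the smallest asymptotic variance with which a conditional mean can be estimated from randomly pooled responses while keeping the bias of the local polynomial estimator for individual data, and we construct an estimator that attains it. The estimator augments the marginal-integration estimator of Wang, Mou, Li and Huang (2020) with control variates built from characteristic functions, and needs no model for the errors. Its variance never exceeds that of oracle backfitting with inverse-variance weights, and is strictly smaller in every non-normal location-scale model with non-constant scale. For every pool size, there are smooth models in which it recovers almost all of the precision lost to pooling.

## 1 Introduction

When assays are expensive, specimens from several individuals are often mixed and measured once, while covariates are still recorded for each individual. Pools are commonly formed at random, and this inflates the variance of regression estimators. Our study asks how much of this inflation is unavoidable.

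Under semiparametric models for pooled responses, Lin and Wang (2018) treated single-index regression, and Wang, Mou and Liu (2022) treated varying coefficients. Mou and Wang (2024) fitted additive partially linear models by iteratively disaggregating the pools. Under a nonparametric model, Linton and Whang (2002) considered data in which the covariates are aggregated too. The work closest to ours is Wang et al. (2020), who proposed three local polynomial estimators of $m(x)=E(Y\mid X=x)$. Their Theorem 4.1 shows that, under random pooling with pools of size $c$, the first is inconsistent and the second has variance of order $1/(Nh^c)$ for $N$ individuals and bandwidth $h$. The third, based on marginal integration, has the bias of the individual-level estimator and a variance that grows linearly in $c$. They asked whether one can improve on all three.

A pooled sum follows an additive model, so the theory of such models supplies stronger benchmarks. Backfitting removes the variability due to the other additive components (Linton, 1997; Mammen, Linton and Nielsen, 1999). Inverse-variance weighting then replaces an arithmetic mean of variances by a harmonic mean. Efromovich (2013) proved that this harmonic mean gives the sharp minimax constant for a heteroscedastic additive model with normal errors, and attained the same constant for general errors. Such weighting is also efficient when only a conditional mean is restricted (Chamberlain, 1987). We show that it is in general *not* efficient for pooled data. The conditional law of a pooled sum is a convolution, and this structure carries information that a conditional mean does not.

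In this article, $(X_{jk},Y_{jk})$, for $j=1,\dots,J$ and $k=1,\dots,c$, are independent copies of $(X,Y)$, which has law $P$. The pool size $c\ge2$ is fixed and $N=cJ$. One observes the covariates $\mathbb X=\{X_{jk}\}$ and the pool averages $Z_j$, or equivalently the sums $S_j=cZ_j=\sum_kY_{jk}$. We write $f$ for the density of $X$, $\sigma^2(v)=\operatorname{Var}(Y\mid X=v)$ and $\mu=E(Y)$. Section 2 defines the new estimator. Section 3 gives its limit law and a matching lower bound over all estimators, and compares it with the benchmarks. Section 4 discusses the scope of the results, and the appendices contain the proofs.

## 2 Local polynomial estimators under random pooling

### 2.1 The marginal-integration estimator

Fix $x$, a degree $p\ge0$ and a kernel $K$. Put $n=Nh$, $z_{jk}=(X_{jk}-x)/h$ and $\pi(z)=(1,z,\dots,z^p)^{\mathrm T}$. With individual responses one would use the local polynomial estimator $\hat m_0(x)=n^{-1}\sum_{j,k}\hat w_{jk}Y_{jk}$, where
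$$
\hat w_{jk}=e_1^{\mathrm T}\hat M^{-1}\pi(z_{jk})K(z_{jk}),\qquad \hat M=n^{-1}\sum_{j,k}\pi(z_{jk})\pi(z_{jk})^{\mathrm T}K(z_{jk}),
$$
and $e_1=(1,0,\dots,0)^{\mathrm T}$. The weights are set to zero if $\hat M$ is singular. The marginal-integration estimator of Wang et al. (2020) is
$$
\hat m_3(x)=n^{-1}\sum_{j,k}\hat w_{jk}R_j,\qquad R_j=S_j-(c-1)\hat\mu,\qquad \hat\mu=N^{-1}\sum_jS_j .
$$

### 2.2 The augmented estimator

Let $U_{jk}\in\mathbb R^{c-1}$ list the covariates of the other members of pool $j$. For a generic pool, write
$$
U=(X_2,\dots,X_c),\qquad W=Y_2+\dots+Y_c,\qquad S=Y_1+W .
$$
For real $t$, an interval $A$ and a rectangle $B\subset\mathbb R^{c-1}$, define
$$
\Gamma(t,A,B)=E\{e^{\mathrm itS}1_A(X_1)1_B(U)\}.
$$
By independence, $\Gamma(t,A,B)=\alpha_A(t)\beta_B(t)$, where $\alpha_A(t)=E\{e^{\mathrm itY_1}1_A(X_1)\}$ and $\beta_B(t)=E\{e^{\mathrm itW}1_B(U)\}$. Hence the function
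$$
g(s,u)=e^{\mathrm its}\{\Gamma(t,A,B')1_B(u)-\Gamma(t,A,B)1_{B'}(u)\}\tag{2.1}
$$
satisfies
$$
E\{g(y+W,U)\}=0\quad\text{for every real }y.\tag{2.2}
$$
So $g(S,U)$ can be subtracted from the pseudo response without changing its mean given $X_1$. Moreover, $\Gamma$ is estimated without smoothing by
$$
\hat\Gamma(t,A,B)=N^{-1}\sum_{j,k}e^{\mathrm itS_j}1_A(X_{jk})1_B(U_{jk}).
$$

Let $t$ range over the rationals, and $A,B,B'$ over half-open intervals and rectangles with rational corners. List the real and imaginary parts of the functions (2.1) as $g_1,g_2,\dots$, in any fixed order, and let $t_l$ be the frequency of $g_l$. Put
$$
G(s,u)=\left(\frac{g_l(s,u)}{l(1+|t_l|)}\right)_{l\le L}.
$$
Let $\hat G$ be the same vector with $\hat\Gamma$ in place of $\Gamma$. Let $\hat\gamma\in\mathbb R^L$ minimize $\hat D(\gamma)+\lambda|\gamma|^2$, where
$$
\hat D(\gamma)=n^{-1}\sum_{j,k}\hat w_{jk}^2\{R_j-\hat m_3(x)-\gamma^{\mathrm T}\hat G(S_j,U_{jk})\}^2 .
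$$
The *augmented estimator* is
$$
\hat m_4(x)=n^{-1}\sum_{j,k}\hat w_{jk}\{R_j-\hat\gamma^{\mathrm T}\hat G(S_j,U_{jk})\}.\tag{2.3}
$$
Computing it takes one ridge regression beyond $\hat m_3(x)$.

Subtracting a fitted control variate before local polynomial smoothing is familiar from regression discontinuity designs (Noack, Olma and Rothe, 2021). Fitting it by minimizing an estimated variance follows Rubin and van der Laan (2008), and regularized families of characteristic-function moments appear in Carrasco and Florens (2000). Our contribution is the family (2.1), which involves the response itself, and the proof that it captures all of the available information.

## 3 Comparisons between different estimators

### 3.1 Asymptotic bias and variance

Conditions (C1)–(C5) are listed in Appendix A. We center all estimators at
$$
\theta=n^{-1}\sum_{j,k}\hat w_{jk}m(X_{jk})=E\{\hat m_0(x)\mid\mathbb X\}.
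$$
Thus $\theta-m(x)$ is exactly the conditional bias of the individual-level estimator, whose expansion for smooth $m$ gives the bias in Theorem 4.1(iii) of Wang et al. (2020). Let $K^*(z)=e_1^{\mathrm T}(\int\pi\pi^{\mathrm T}K)^{-1}\pi(z)K(z)$ be the equivalent kernel and let $\kappa=\int K^{*2}$. The asymptotic variance of $\hat m_0(x)$ is $\kappa\sigma^2(x)/\{nf(x)\}$ (Fan and Gijbels, 1996). We compare estimators through the factor that replaces $\sigma^2(x)$ in this formula.

Let $P_v$ be the law of $Y$ given $X=v$. Write $E_x$ for expectation when $Y_1\sim P_x$ is independent of $(U,W)$. Let $\mathcal G$ be the closed linear span of the $g_l(S,U)$ in $L^2(E_x)$, and define
$$
V(x)=\min_{g\in\mathcal G}E_x\{S-(c-1)\mu-m(x)-g(S,U)\}^2.\tag{3.1}
$$
With $s^2(U)=\sigma^2(x)+\sum_{k=2}^c\sigma^2(X_k)$, the benchmark factors are
$$
V_3(x)=\sigma^2(x)+(c-1)\operatorname{Var}(Y),\qquad V_{\rm b}(x)=E\{s^2(U)\},\qquad V_{\rm w}(x)=\frac1{E\{s^{-2}(U)\}}.
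$$
The factor $V_{\rm b}$ belongs to the backfitting oracle, which knows the means of the other pool members and subtracts them. The factor $V_{\rm w}$ belongs to the oracle that also knows the variance function and weights by $s^{-2}(U)$.

Finally, let $d$ be the quadratic Wasserstein distance, and put
$$
\omega^2(h)=h^{-1}\int_{x-h}^{x+h}d^2(P_v,P_x)\,dv .
$$
Let $\mathcal N_\delta$ consist of the laws $P'$ with covariate density $f$ and $\sup_vd(P'_v,P_v)\le\delta$. The center $\theta$ is always computed under the law that generates the data.

The first theorem gives the limit laws, locally uniformly in $P$.

**Theorem 3.1.** *Assume (C1)–(C4). Let the data come from $P_N\in\mathcal N_{\delta_N}$ with $\delta_N\to0$, which includes the case $P_N=P$.*

*(i) $\sqrt n\{\hat m_3(x)-\theta\}\Rightarrow N\{0,\kappa V_3(x)/f(x)\}$.*

*(ii) There are numbers $V_N$ with $\sigma^2(x)\le\liminf V_N\le\limsup V_N\le V(x)$ such that*
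$$
\left\{\frac{nf(x)}{\kappa V_N}\right\}^{1/2}\{\hat m_4(x)-\theta\}\Rightarrow N(0,1),\qquad \hat D(\hat\gamma)=\frac{\kappa V_N}{f(x)}+o_P(1).
$$

*(iii) If also $\omega^2(h)+\delta_N^2=o(\lambda)$, then $V_N\to V(x)$.*

Part (ii) provides the standard error $\{\hat D(\hat\gamma)/n\}^{1/2}$. For a fixed $P$, the condition in (iii) follows from (C4) whenever $d(P_v,P_x)=O(|v-x|^{1/2})$. Theorem 4.1(iii) of Wang et al. (2020) displays the factor $V_{\rm b}$ for $\hat m_3(x)$, because that is the variance conditional on $\mathbb X$. The conditional mean fluctuates at the same order, as their Appendix C notes, and $V_3$ includes both contributions.

The second theorem shows that $V(x)$ cannot be improved by any estimator, linear or not.

**Theorem 3.2.** *Assume (C1)–(C5). Let $\rho(z)\ge0$ be a bounded, continuous, nondecreasing function of $|z|$, and let $\mathcal Z\sim N\{0,\kappa V(x)/f(x)\}$.*

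*(i) With the infimum taken over all estimators based on the pooled data,*
$$
\begin{aligned}
&\lim_{\delta\downarrow0}\liminf_{N\to\infty}\inf_{\tilde m}\sup_{P'\in\mathcal N_\delta}E_{P'}\rho\{\sqrt n(\tilde m-\theta)\}\\
&\qquad=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{P'\in\mathcal N_\delta}E_{P'}\rho[\sqrt n\{\hat m_4(x)-\theta\}]=E\rho(\mathcal Z).
\end{aligned}
$$

*(ii) The bound has the intrinsic form*
$$
V(x)=\inf\big[\operatorname{Var}_x\{\psi(S,U)\}:\ E\{\psi(y+W,U)\}=y\text{ for all real }y\big].
$$
*Here $\psi$ ranges over functions that are continuous in $s$ and satisfy $|\psi(s,u)|\le C|s|+b(u)$ for some constant $C$ and some $b$ with $Eb^2(U)<\infty$.*

The third theorem measures the improvement. Let $\chi_v$ be the characteristic function of $Y-m(v)$ given $X=v$.

**Theorem 3.3.** *Assume (C1) and (C2).*

*(i) $\sigma^2(x)\le V(x)\le V_{\rm w}(x)\le V_{\rm b}(x)\le V_3(x)$.*

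*(ii) Suppose no $\chi_v$ has a real zero. Then $V(x)=V_{\rm w}(x)$ if and only if $\log\chi_X=\{\sigma^2(X)/\sigma^2(x)\}\log\chi_x$ almost surely.*

*(iii) Suppose $Y=m(X)+\sigma(X)\varepsilon$, with $\sigma(\cdot)>0$ and $\varepsilon$ standardized and independent of $X$. Then $V(x)<V_{\rm w}(x)$ if and only if $\varepsilon$ is not normal and $\sigma(X)$ is not almost surely constant.*

*(iv) In the model of (iii), if $\varepsilon$ takes finitely many values and $\sigma(X)$ has no atoms, then $V(x)=\sigma^2(x)$.*

*(v) For every $c$ and every $\delta>0$, there is a model with an infinitely differentiable joint density, satisfying (C1), (C2) and (C5), in which*
$$
V(x)\le(1+\delta)\sigma^2(x)\qquad\text{and}\qquad V_{\rm w}(x)\ge c\,\sigma^2(x).
$$

### 3.2 Further remarks

The proof that $V\le V_{\rm w}$ uses only the value and first derivative at $t=0$ of an identity that holds for all $t$. These two pieces of information correspond to backfitting and to inverse-variance weighting. By part (ii), the remaining frequencies are useless exactly when all the error laws are convolution powers of a single law, as with normal errors. Otherwise the pooled sum says more about the first member's error than its best linear predictor does. This is the case for log-normal responses with a non-constant median and a constant log-scale variance, which fall under part (iii).

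Part (v) shows that the factor-$c$ loss in Theorem 4.1(iii) of Wang et al. (2020), which the weighted oracle also suffers, can be almost entirely avoidable. It does not say that pooling is always cheap. By Lemma B.2, adding independent normal noise of variance $\eta^2$ to every response raises $V(x)$ by at least $c\eta^2$.

Since the estimators share their bias, a smaller variance factor gives a smaller asymptotic mean squared error at every bandwidth. For odd $p$ and $m^{(p+1)}(x)\ne0$, the ratio of the optimized errors of $\hat m_4$ and $\hat m_3$ is $(V/V_3)^{(2p+2)/(2p+3)}$ in the setting of Theorem 3.1(iii).

The lower bound does not rely on rough mean functions. The laws used in its proof have means $m(v)+\tau n^{-1/2}K_1\{(v-x)/h\}$, with $K_1$ infinitely differentiable. Their error laws do vary within $\mathcal N_\delta$, and Theorem 3.1 holds uniformly over the same neighborhoods as they shrink.

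## 4 Discussion

We have found the efficiency bound for local polynomial regression under random pooling, together with an estimator that attains it. This answers the question of Wang et al. (2020) for that design. Under homogeneous pooling, their Theorem 4.2 already gives an estimator with the individual-level bias and variance.

The results are asymptotic, for a fixed pool size. We report no numerical study, and the choice of $\lambda$ and of the ordering of the control variates in moderate samples remains open. Designs in which the covariates within a pool are dependent also need further work, because (2.2) relies on their independence.

## Appendix A: Proof of Theorem 3.1

### A.1 Regularity conditions

Let $\phi_v$ be the characteristic function of $P_v$.

- **(C1)** The density $f$ is continuous and positive at $x$.
- **(C2)** $E(Y^2)<\infty$, $0<\sigma^2(x)<\infty$, and $\omega(h)\to0$ as $h\to0$.
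- **(C3)** $K$ is a bounded probability density supported on $[-1,1]$.
- **(C4)** $L\to\infty$, $\lambda\to0$, $h/\lambda\to0$ and $Nh\lambda^3\to\infty$.
- **(C5)** $E(Y^4)<\infty$, $\sigma^2(\cdot)$ is bounded near $x$, and $\Pr\{\phi_X(t)\ne0\}>0$ for each real $t$.

Given $E(Y^2)<\infty$, the condition $\omega(h)\to0$ holds at almost every $x$ satisfying (C1). This is Lebesgue's differentiation theorem for the conditional quantile function, viewed as a map into $L^2(0,1)$. Condition (C4) holds, for example, with $h\asymp N^{-a}$ for $0<a<1$, $\lambda=1/\log N$ and any $L\to\infty$. Condition (C5) is needed only for Theorem 3.2.

### A.2 Frequently used notation and results

Write $i=(j,k)$, $S_i=S_j$, $R_i=R_j$ and $I_i=1\{|X_i-x|\le h\}$. The subscript 1 refers to the first member of a pool. Let $m_N,\mu_N,\sigma_N,G_N$ be computed under $P_N$, and put
$$
r_i=S_i-(c-1)\mu_N-m_N(X_i),\qquad G_i=G_N(S_i,U_i),\qquad \hat G_i=\hat G(S_i,U_i).
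$$
Then $E(r_i\mid X_i)=0$, and $E(G_i\mid X_i,Y_i)=0$ by (2.2). Norms of vectors and matrices are Euclidean, and constants do not depend on $L$.

If $F_i=F(X_i,Y_i,U_i,S_i)$, independence of the pools gives
$$
E\Big|n^{-1}\sum_iF_i-h^{-1}EF_1\Big|^2\le c\,n^{-1}h^{-1}E|F_1|^2.\tag{A.1}
$$
In particular, $\hat M-M_N=O_P(n^{-1/2})$, where $M_N=E\hat M\to f(x)\int\pi\pi^{\mathrm T}K$. Let $w_i$ be $\hat w_i$ with $M_N$ in place of $\hat M$. The $w_i$ are bounded, both sets of weights vanish when $I_i=0$, and
$$
\max_i|\hat w_i-w_i|=O_P(n^{-1/2}),\qquad \kappa_N:=h^{-1}Ew_1^2\to\kappa/f(x).\tag{A.2}
$$

Since $|g_l|\le2$, the vectors $G,G_N,\hat G$ have norm at most 3 and are 3-Lipschitz in $s$. Each $\hat\Gamma$ is unbiased with variance at most $1/J$, and $|\Gamma_N-\Gamma|\le c|t|\delta_N$. Summing over $l$ gives
$$
\sup_{s,u}|\hat G-G_N|=O_P(N^{-1/2}),\qquad \sup_{s,u}|G_N-G|\le3c\delta_N.\tag{A.3}
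$$

We also use a coupling. Generate each $Y_k$ from an independent uniform variable through the quantile function of $P_{N,X_k}$. From the same uniforms, generate $Y_1^\circ\sim P_x$ and $Y_k^\circ\sim P_{X_k}$ for $k\ge2$. Put $S^\circ=\sum_kY_k^\circ$ and $r^\circ=S^\circ-(c-1)\mu-m(x)$. Then $(S^\circ,U)$ is independent of $X_1$ and has the law defining $E_x$. Quantile coupling attains $d$, and $f$ is bounded near $x$. So, with $\epsilon_N=\omega(h)+\delta_N$,
$$
h^{-1}E\big[I_1\{(S-S^\circ)^2+(r_1-r^\circ)^2+(m_N(X_1)-m(x))^2+(\sigma_N(X_1)-\sigma(x))^2\}\big]\le C\epsilon_N^2.\tag{A.4}
$$
In particular, conditionally on $I_1=1$, the variables $r_1^2$ and $S^2$ are uniformly integrable as $N\to\infty$.

By (A.1), the sums $n^{-1/2}\sum_i\pi(z_i)K(z_i)r_i$ and $n^{-1/2}\sum_i\pi(z_i)K(z_i)G_i^{\mathrm T}$ are $O_P(1)$. Also $\hat\mu-\mu_N=O_P(N^{-1/2})$, and $n^{-1}\sum_i\hat w_i=1$ with probability tending to one. Together with (A.4), this gives $\hat m_3(x)\to m(x)$ in probability.

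### A.3 About $\hat\gamma$

Define $D_N(\gamma)=h^{-1}E\{w_1^2(r_1-\gamma^{\mathrm T}G_1)^2\}$, and let $\gamma_N$ minimize $D_N(\gamma)+\lambda|\gamma|^2$. Comparison with $\gamma=0$ gives $|\gamma_N|=O(\lambda^{-1/2})$.

We have $\gamma_N=(\Sigma_N+\lambda\,\mathrm{Id})^{-1}b_N$ and $\hat\gamma=(\hat\Sigma+\lambda\,\mathrm{Id})^{-1}\hat b$, where
$$
\Sigma_N=h^{-1}E(w_1^2G_1G_1^{\mathrm T}),\qquad b_N=h^{-1}E(w_1^2G_1r_1)=h^{-1}E(w_1^2G_1S),
$$
$$
\hat\Sigma=n^{-1}\sum_i\hat w_i^2\hat G_i\hat G_i^{\mathrm T},\qquad \hat b=n^{-1}\sum_i\hat w_i^2\hat G_i\{S_i-(c-1)\hat\mu-\hat m_3(x)\}.
$$
By (A.2) and (A.3), replacing $\hat w_i,\hat G_i$ by $w_i,G_i$ changes $\hat\Sigma$ and $\hat b$ by $O_P(n^{-1/2})$. By (A.1), $n^{-1}\sum_iw_i^2G_i=O_P(n^{-1/2})$. A further use of (A.1) yields
$$
|\hat\Sigma-\Sigma_N|+|\hat b-b_N|=O_P(n^{-1/2}).\tag{A.5}
$$
Since $\hat\Sigma$ is positive semidefinite,
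$$
|\hat\gamma-\gamma_N|\le\lambda^{-1}|\hat b-b_N-(\hat\Sigma-\Sigma_N)\gamma_N|=O_P\{(n\lambda^3)^{-1/2}\}=o_P(1).\tag{A.6}
$$

### A.4 About the variance

Put $V_N=D_N(\gamma_N)/\kappa_N$ and $D(\gamma)=E\{r^\circ-\gamma^{\mathrm T}G(S^\circ,U)\}^2$. Note that $D(\gamma)\ge V(x)$. Minkowski's inequality, (A.3) and (A.4) give
$$
|D_N(\gamma)^{1/2}-\{\kappa_ND(\gamma)\}^{1/2}|\le C(1+|\gamma|)\epsilon_N.\tag{A.7}
$$

Any fixed $\gamma$ with finitely many nonzero entries is eventually admissible, and then $\kappa_NV_N\le D_N(\gamma)+\lambda|\gamma|^2$. Hence $\limsup V_N\le D(\gamma)$. Taking the infimum over $\gamma$ gives $\limsup V_N\le V(x)$.

Conditioning on $(X_1,Y_1)$ and using Jensen's inequality gives $D_N(\gamma)\ge h^{-1}E\{w_1^2\sigma_N^2(X_1)\}$. By (A.4), $\liminf V_N\ge\sigma^2(x)$.

If $\epsilon_N^2=o(\lambda)$, then (A.7) at $\gamma_N$ gives $\liminf V_N\ge V(x)$. This proves (iii).

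### A.5 The limit law

With probability tending to one,
$$
\sqrt n\{\hat m_4(x)-\theta\}=n^{-1/2}\sum_i\hat w_i(r_i-\hat\gamma^{\mathrm T}G_i)-(c-1)\sqrt n(\hat\mu-\mu_N)-n^{-1/2}\sum_i\hat w_i\hat\gamma^{\mathrm T}(\hat G_i-G_i).
$$
The last two terms are $O_P(h^{1/2})$ and $O_P\{(h/\lambda)^{1/2}\}$. The first equals
$$
e_1^{\mathrm T}\hat M^{-1}n^{-1/2}\sum_i\pi(z_i)K(z_i)(r_i-G_i^{\mathrm T}\hat\gamma).
$$
Replacing $\hat\gamma$ by $\gamma_N$ changes it by $o_P(1)$, by (A.6) and the last paragraph of Section A.2. Replacing $\hat M$ by $M_N$ then changes it by $O_P\{(n\lambda)^{-1/2}\}$. Thus
$$
\sqrt n\{\hat m_4(x)-\theta\}=n^{-1/2}\sum_j\sum_k\zeta_{jk}+o_P(1),\qquad \zeta_i=w_i(r_i-\gamma_N^{\mathrm T}G_i).
$$

The pool totals $\sum_k\zeta_{jk}$ are independent and centered. For two members of one pool, (A.4) and the independence of individuals give
$$
|E\zeta_1\zeta_2|\le CE\{I_1I_2(r_1^2+r_2^2+\lambda^{-1})\}=O(h^2/\lambda).
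$$
The variance of the leading term is therefore $D_N(\gamma_N)+O(h/\lambda)=\kappa_NV_N+o(1)$.

Since $|\sum_k\zeta_{jk}|\le c\max_k|\zeta_{jk}|$, Lindeberg's condition follows if $h^{-1}E(\zeta_1^21\{|\zeta_1|>a\sqrt n\})\to0$ for each $a>0$. Now $|\gamma_N^{\mathrm T}G_1|\le3|\gamma_N|=o(\sqrt n)$. So this expression is eventually at most $CE(r_1^21\{|r_1|>a'\sqrt n\}\mid I_1=1)$ for some $a'>0$, which tends to zero by uniform integrability.

This proves the normal limit in (ii). The same argument with $\hat\gamma=\gamma_N=0$ proves (i), since $D(0)=V_3(x)$.

It remains to treat $\hat D$. By (A.4) and the consistency of $\hat m_3(x)$, we have $n^{-1}\sum_iI_i\{R_i-\hat m_3(x)-r_i\}^2=o_P(1)$. Truncating $r_i^2$ and using (A.1), (A.2) and uniform integrability gives $\hat D(0)=D_N(0)+o_P(1)$. Then (A.5) yields
$$
\hat D(\gamma_N)-D_N(\gamma_N)=o_P(1)+O_P(n^{-1/2}\lambda^{-1})=o_P(1).
$$
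Finally, $|\hat D(\hat\gamma)^{1/2}-\hat D(\gamma_N)^{1/2}|=O_P(|\hat\gamma-\gamma_N|)=o_P(1)$. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 About the control variates

From now on let $r^\circ=S-(c-1)\mu-m(x)$, and let $\psi^*$ be its residual after projection on $\mathcal G$. By (2.2),
$$
\psi^*\perp\mathcal G,\qquad E_x(\psi^*\mid Y_1)=Y_1-m(x),\qquad E_x\psi^{*2}=E_x(\psi^*r^\circ)=V(x).\tag{B.1}
$$
Let $Q_u$ be the law of $W$ given $U=u$, and $\Phi_u$ its characteristic function. Let $U'$ be an independent copy of $U$. The first two lemmas require only finite second moments.

**Lemma B.1.** *For a real $\psi(S,U)\in L^2(E_x)$, put $F_u(t)=E_x(\psi e^{\mathrm itS}\mid U=u)$. Then $\psi\perp\mathcal G$ if and only if, almost surely,*
$$
F_U(t)\Phi_{U'}(t)=F_{U'}(t)\Phi_U(t)\quad\text{for all real }t.\tag{B.2}
$$

*Proof.* For $g$ as in (2.1),
$$
E_x(\psi g)=\alpha_A(t)\,E[1_B(U)1_{B'}(U')\{F_U(t)\Phi_{U'}(t)-F_{U'}(t)\Phi_U(t)\}].
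$$
So (B.2) is sufficient. Conversely, let $\psi\perp\mathcal G$ and fix a rational $t$. If $\alpha_A(t)\ne0$ for some $A$, the identity at $t$ holds almost surely, because the rectangles determine finite measures. Otherwise $\phi_X(t)=0$ almost surely, and both sides vanish. Continuity in $t$ completes the proof. ∎

**Lemma B.2.** *Let $\xi$ be independent of $(X,Y)$, with mean 0, variance 1 and a positive characteristic function. Let $P^\eta$ be the law of $(X,Y+\eta\xi)$, and let $V^\eta(x)$ be (3.1) under $P^\eta$. Then $V^\eta(x)\ge V(x)+c\eta^2$, and $V^\eta(x)\to V(x)$ as $\eta\to0$.*

*Proof.* Passing to $P^\eta$ multiplies each $g_l$ by a positive constant, so their linear span is unchanged. This span is invariant under $s\mapsto s+z$. For $g$ in the span, conditioning on the value $z$ of the total added noise gives
$$
E_x\{r^\circ+z-g(S+z,U)\}^2=z^2+E_x\{r^\circ-g(S+z,U)\}^2\ge z^2+V(x).
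$$
Averaging over $z$ proves the inequality. Fixing $g$ and letting $\eta\to0$ gives $\limsup V^\eta(x)\le V(x)$. ∎

### B.2 About the scores

For the rest of this appendix, $\xi$ has density $H(z)=(2/\pi)(1+z^2)^{-2}$. Its variance is 1, and its characteristic function $\hat H(t)=(1+|t|)e^{-|t|}$ is positive with three bounded weak derivatives. Let $H_\eta$ be the density of $\eta\xi$.

Fix $\eta>0$. Unless stated otherwise, $E_x,Q_u,\Phi_u,\mathcal G$ and $\psi^*$ now refer to $P^\eta$, and constants may depend on $\eta$. Let $q_v=P_v*H_\eta$ be the density of $P_v^\eta$.

As usual in models with missing information (van der Vaart, 1991), scores for the observed data are images under the contraction
$$
\mathcal Aa=E_x\{a(Y_1)\mid S,U\},\qquad a\in L^2(q_x).
$$
The next lemma shows that every function orthogonal to the control variates is a limit of such images. Its proof is a local division argument of the kind used for Wiener's Tauberian theorem.

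**Lemma B.3.** *Under (C5), $\mathcal G^\perp$ is contained in the closure of the range of $\mathcal A$.*

*Proof. Step 1: weights.* Put $\langle z\rangle=1+|z|$. We have
$$
H_\eta(s-z)\le C\langle z\rangle^4H_\eta(s).\tag{B.3}
$$
This inequality passes, with the same $C$, to the convolution of $H_\eta$ with any probability measure. So it holds for $q=q_x$ and for every $q^u=q*Q_u$, which is the density of $S$ given $U=u$.

Splitting the convolution integral gives $H*H(s)\le2H(s/2)\le32H(s)$. Let $\bar Q$ be the law of $W$ under the original $P$, which has a finite fourth moment. Then
$$
\bar q:=E(q^U)=P_x*H_\eta^{*c}*\bar Q\le C\,q*\bar Q\le C'q.\tag{B.4}
$$

Let $\mathcal H$ be the space of complex families $\nu=(\nu_u(s))$ with $\|\nu\|^2=E\int|\nu_U|^2/q^U\,ds<\infty$, and let $\mathcal H_0=L^2(ds/q)$. The map $\psi\mapsto(\psi(\cdot,u)q^u)_u$ is an isometry of $L^2(E_x)$ into $\mathcal H$. It sends $\mathcal Aa$ to $(\alpha*Q_u)_u$, where $\alpha=aq\in\mathcal H_0$.

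By (B.3), translation by $z$ has norm at most $C\langle z\rangle^2$ on $\mathcal H$ and on $\mathcal H_0$. Translation is also strongly continuous. For each $u$ this follows by approximation with continuous functions of compact support, and dominated convergence then handles the average over $u$. Consequently, convolution with any $\varphi$ satisfying $\int\langle z\rangle^2|\varphi(z)|\,dz<\infty$ is bounded on both spaces.

*Step 2: localization.* Let $\nu$ correspond to $\psi\in\mathcal G^\perp$. Hats denote Fourier transforms, so $\hat\nu_u=F_u$. Choose $\varphi$ with $\hat\varphi\in C_c^\infty$ and $\hat\varphi(0)=1$, and put $\varphi_\epsilon=\epsilon^{-1}\varphi(\cdot/\epsilon)$. By Step 1, $\nu*\varphi_\epsilon\to\nu$ in $\mathcal H$ as $\epsilon\to0$.

By a smooth partition of unity, it now suffices to prove the following claim. Every $t_0$ has a neighborhood such that, whenever $\hat\varphi\in C_c^\infty$ is supported in it, $\nu*\varphi=(\alpha*Q_u)_u$ for some $\alpha\in\mathcal H_0$.

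*Step 3: division.* Put $b(u)=\prod_k\overline{\phi_{u_k}(t_0)}$ and
$$
\beta(t)=E\{b(U)\Phi_U(t)\}=\hat H(\eta t)^{c-1}E_P\{b(U)e^{\mathrm itW}\}.
$$
By (C5), $\beta(t_0)=\{\hat H(\eta t_0)E|\phi_X(t_0)|^2\}^{c-1}>0$, and $\beta$ has three bounded weak derivatives. Take a neighborhood of $t_0$ on which $|\beta|$ is bounded away from zero.

For $\hat\varphi$ supported there, $\hat\varphi/\beta$ has three weak derivatives in $L^2$. It is therefore the transform of a function $\varphi_1$ with $\int\langle z\rangle^6|\varphi_1|^2<\infty$. By the Cauchy–Schwarz inequality, $\int\langle z\rangle^2|\varphi_1|<\infty$.

Let $\bar\nu=E\{b(U)\nu_U\}$. Since $|\bar\nu|^2\le\bar q\,E(|\nu_U|^2/q^U)$, (B.4) gives $\bar\nu\in\mathcal H_0$. Hence $\alpha=\bar\nu*\varphi_1\in\mathcal H_0$. Multiplying (B.2) by $b(U')$ and averaging over $U'$ gives $\hat\nu_u\beta=\hat{\bar\nu}\,\Phi_u$ for almost every $u$. Thus $\hat\alpha\Phi_u=\hat\nu_u\hat\varphi$, which proves the claim. Taking real parts gives real approximants to $\psi$. ∎

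By Lemma B.3, there are bounded Lipschitz functions $a_l$ with $\mathcal Aa_l\to\psi^*$. We may center them, because $E_x\psi^*=0$. By (B.1),
$$
\operatorname{Cov}_x\{a_l(Y_1),Y_1\}=E_x(\psi^*\mathcal Aa_l)\to V^\eta(x),\qquad E_x(\mathcal Aa_l)^2\to V^\eta(x).
$$
Rescaling and using Lemma B.2, we obtain a bounded Lipschitz function $a$ with
$$
E_xa(Y_1)=0,\qquad \operatorname{Cov}_x\{a(Y_1),Y_1\}=1,\qquad 1/E_x(\mathcal Aa)^2\ge V(x).\tag{B.5}
$$

### B.3 A least favorable family

For each $v$, let $a_v$ be $a$ centered under $q_v$ and divided by its covariance with $Y$ under $q_v$, provided this covariance is at least $1/2$. Otherwise apply the same centering and scaling to $\operatorname{sgn}\{y-m(v)\}$. Its covariance with $Y$ is $\int|y-m(v)|q_v(y)\,dy$, which is at least $\eta E|\xi|$ by Jensen's inequality.

The $a_v$ are thus uniformly bounded, with mean 0 and covariance 1 with $Y$ under $q_v$. The mean and covariance of $a$ under $q_v$ differ from 0 and 1 by at most $Cd(P_v,P_x)$. Also $H_\eta'$ is integrable. Therefore
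$$
\|a_v-a\|_\infty+\|q_v-q_x\|_1\le Cd(P_v,P_x).
$$

Define
$$
\mathcal I(v)=E\big([E\{a_v(Y_1)\mid X_1,U,S\}]^2\mid X_1=v\big)=E\int\frac{\{(a_vq_v)*Q_U\}^2}{q_v*Q_U}\,ds.
$$
The function $y^2/z$ is Lipschitz on each cone $|y|\le Cz$, and convolution with $Q_U$ is a contraction of $L^1$. Hence
$$
|\mathcal I(v)-\mathcal I(x)|\le Cd(P_v,P_x),\qquad 1/\mathcal I(x)\ge V(x),\tag{B.6}
$$
where the second inequality is (B.5).

Fix a nonzero $K_1\in C_c^\infty(-1,1)$. For real $\tau$ and large $N$, let $P_{N,\tau}$ have covariate density $f$ and conditional densities
$$
q_v(y)\big[1+\tau n^{-1/2}K_1\{(v-x)/h\}a_v(y)\big].
$$
Its mean function is exactly $m(v)+\tau n^{-1/2}K_1\{(v-x)/h\}$.

For any laws $\Pi,\Pi'$ and real $y_0$, one has $d^2(\Pi,\Pi')\le2\int(y-y_0)^2\,|\Pi-\Pi'|(dy)$ (Villani, 2009, Theorem 6.15). We apply this with $y_0=m(v)$, and use $d(P_v^\eta,P_v)\le\eta$ and the boundedness of $\sigma^2$ near $x$. It follows that $P_{N,\tau}\in\mathcal N_{2\eta}$ for all large $N$.

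The likelihood ratio of an observed pool with respect to $\tau=0$ is the conditional expectation of the likelihood ratio of its members. It equals $1+\tau n^{-1/2}\Delta_j+\Delta_j'$, where
$$
\Delta_j=\sum_kK_1(z_{jk})\,E\{a_{X_{jk}}(Y_{jk})\mid X_{j1},\dots,X_{jc},S_j\}.
$$
The remainder $\Delta_j'$ is $O(1/n)$ uniformly, and vanishes unless two members lie within $h$ of $x$. So $E\sum_j|\Delta_j'|=O(Jh^2/n)=O(h)$.

The $\Delta_j$ are independent, centered and bounded, and are nonzero with probability $O(h)$. By (B.6) and (C2),
$$
n^{-1}JE\Delta_1^2=h^{-1}E\{K_1^2(z_1)\mathcal I(X_1)\}+O(h)\to\mathcal J:=f(x)\mathcal I(x)\int K_1^2.
$$
Moreover, $n^{-1}\sum_j\Delta_j^2$ has variance $O(1/n)$, and $n^{-3/2}E\sum_j|\Delta_j|^3\to0$. Taylor expansion shows that, under $\tau=0$, the log likelihood ratio of the observed data is
$$
\tau\,n^{-1/2}\sum_j\Delta_j-\tfrac12\tau^2\mathcal J+o_P(1),\qquad n^{-1/2}\sum_j\Delta_j\Rightarrow N(0,\mathcal J).\tag{B.7}
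$$

### B.4 Completion of the proof

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under (B.7), it states that for any statistics $T_N$ and any real $\varsigma$,
$$
\sup_{\mathcal F\text{ finite}}\liminf_N\max_{\tau\in\mathcal F}E_\tau\rho(T_N-\varsigma\tau)\ge E\rho\{N(0,\varsigma^2/\mathcal J)\}.
$$

Let $\theta_\tau$ be the value of $\theta$ under $P_{N,\tau}$. Then $T_N=\sqrt n(\tilde m-\theta_0)$ is a statistic. By (A.1) and (A.2),
$$
\sqrt n(\theta_\tau-\theta_0)=\tau n^{-1}\sum_i\hat w_iK_1(z_i)=\varsigma\tau+o_P(1),\qquad \varsigma=\int K^*K_1.
$$
The remainder depends only on $\mathbb X$, whose law is free of $\tau$. Since $\rho$ is bounded and uniformly continuous, the remainder can be ignored. By (B.6),
$$
\frac{\varsigma^2}{\mathcal J}\ge\frac{V(x)}{f(x)}\,\frac{(\int K^*K_1)^2}{\int K_1^2}.
$$
Take $\eta=\delta/2$ and let $K_1\to K^*$ in $L^2$. This shows that the first expression in (i) is at least $E\rho(\mathcal Z)$.

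If the second expression exceeded $E\rho(\mathcal Z)$, there would be a subsequence of laws $P_N\in\mathcal N_{\delta_N}$, with $\delta_N\to0$, along which the risk of $\hat m_4(x)$ stays above $E\rho(\mathcal Z)$ by a fixed margin. This contradicts Theorem 3.1(ii). The first expression is at most the second, so (i) follows.

For (ii), the functions $s-(c-1)\mu-g(s,u)$, with $g$ a finite combination of the $g_l$, are admissible. So the infimum is at most $V(x)$.

Conversely, let $\psi$ be admissible. The added noise has mean zero, so $E_x(\psi\mid Y_1)=Y_1$ under $P^\eta$ as well. By (B.1), $\psi-m(x)-\psi^*$ is orthogonal to the range of $\mathcal A$. By Lemma B.3 it is then orthogonal to $\psi^*$. The variance of $\psi$ under $P^\eta$ is therefore at least $V^\eta(x)\ge V(x)$. Letting $\eta\to0$ and using dominated convergence completes the proof. ∎

## Appendix C: Proof of Theorem 3.3

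All quantities again refer to $P$. Put $T=S-E_x(S\mid U)$, so that $E_x(T^2\mid U)=s^2(U)$.

### C.1 Part (i)

Apply (B.2) to $\psi^*$. At $t=0$, it shows that $E_x(\psi^*\mid U)$ is constant, hence zero. Differentiating at $t=0$ then shows that $E_x(\psi^*S\mid U)$ is constant, and by (B.1) this constant is $V(x)$. Thus $E_x(\psi^*T\mid U)=V(x)$, and the Cauchy–Schwarz inequality gives
$$
V^2(x)/s^2(U)\le E_x(\psi^{*2}\mid U).\tag{C.1}
$$
Taking expectations yields $V(x)\le V_{\rm w}(x)$. The other inequalities follow from (B.1), Jensen's inequality and $E\sigma^2(X)\le\operatorname{Var}(Y)$.

### C.2 Parts (ii) and (iii)

We first show that
$$
V(x)=V_{\rm w}(x)\iff T/s^2(U)\perp\mathcal G.\tag{C.2}
$$
If $V=V_{\rm w}$, then (C.1) is an equality almost surely, so $\psi^*=V(x)T/s^2(U)$. Conversely, if $T/s^2(U)\perp\mathcal G$, then
$$
V(x)/V_{\rm w}(x)=E_x\{\psi^*T/s^2(U)\}=E_x\{r^\circ T/s^2(U)\}=1.
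$$

Put $\Lambda_v=\chi_v'/\chi_v$ wherever $\chi_v\ne0$. For $\psi=T/s^2(U)$, and wherever $\phi_x(t)\Phi_u(t)\ne0$,
$$
F_u(t)=-\mathrm i\,\phi_x(t)\Phi_u(t)\,\frac{\Lambda_x(t)+\sum_k\Lambda_{u_k}(t)}{s^2(u)}.\tag{C.3}
$$
Under the identity in (ii), the fraction does not depend on $u$. Then (B.2) holds, and $V=V_{\rm w}$.

Now suppose $V=V_{\rm w}$, without assuming that the $\chi_v$ have no zeros. Fix $t$ with $\chi_x(t)\ne0$, and let $\Omega=\{v:\chi_v(t)\ne0\}$. By (C1) and (C2), every set $\{v:d(P_v,P_x)<\epsilon\}$ has positive probability. For small $\epsilon$ this set lies in $\Omega$.

By (B.2), the fraction in (C.3) equals a constant $a$ almost everywhere on $\Omega^{c-1}$. Put $\Xi(v)=\Lambda_v(t)-a\sigma^2(v)$. Then $\Xi(x)+\sum_k\Xi(u_k)=0$ almost everywhere on $\Omega^{c-1}$. Independent variables with a constant sum are constant, so $\Xi(v)=-\Xi(x)/(c-1)$ almost everywhere on $\Omega$.

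On the other hand, $\Xi(v)\to\Xi(x)$ as $d(P_v,P_x)\to0$. It follows that $\Xi(x)=0$, and so $\Xi=0$ almost everywhere on $\Omega$. Using rational $t$ and continuity, we obtain, for almost every $v$,
$$
\Lambda_v(t)=\{\sigma^2(v)/\sigma^2(x)\}\Lambda_x(t)\quad\text{whenever }\chi_v(t)\chi_x(t)\ne0.\tag{C.4}
$$
Integrating proves (ii).

For (iii), let $\chi$ be the characteristic function of $\varepsilon$. Suppose that $V=V_{\rm w}$ and that $\sigma(X)$ is not constant. Then (C.4) gives some $a\in(0,1)$ with $\log\chi(at)=a^2\log\chi(t)$ near zero. Iterating,
$$
\log\chi(t)=\lim_{l\to\infty}a^{-2l}\log\chi(a^lt)=-t^2/2
$$
near zero. So $\varepsilon$ has the normal moments, and is normal.

Conversely, suppose $\varepsilon$ is normal or $\sigma(X)$ is constant. In the latter case the constant is $\sigma(x)$, by (C2). In both cases
$$
T/s^2(U)=E_x\{Y_1-m(x)\mid S,U\}/\sigma^2(x).
$$
This is orthogonal to $\mathcal G$ by (2.2), and (C.2) applies.

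### C.3 Parts (iv) and (v)

Let $\nu_u$ be the signed measure with density $\psi^*(\cdot,u)$ relative to $P_x*Q_u$. By (B.2), $\nu_u*Q_{u'}=\nu_{u'}*Q_u$ for almost every $(u,u')$. Both measures are carried by the points $y+w+w'$, where $y,w,w'$ are atoms of $P_x,Q_u,Q_{u'}$.

For almost every $(u,u')$, different triples give different points. Indeed, a coincidence would require
$$
\sigma(x)d_0+\sum_k\sigma(u_k)d_k+\sum_k\sigma(u_k')d_k'=0
$$
for one of finitely many nonzero vectors of differences between values of $\varepsilon$. This has probability zero, because $\sigma(x)>0$ and $\sigma(X)$ has no atoms.

Comparing masses gives $\psi^*(y+w,u)=\psi^*(y+w',u')$. Averaging over $(u',w')$ and using (B.1) gives $\psi^*(y+w,u)=y-m(x)$. Thus $V(x)=\sigma^2(x)$, which is (iv).

For (v), take $x=0$ and
$$
Y=m(X)+(1+X^2)\varepsilon+\eta\xi .
$$
Here $m$ is bounded and infinitely differentiable, $X$ and $\xi$ are standard normal, $\varepsilon$ is a symmetric random sign, and $X,\xi,\varepsilon$ are independent. For $\eta>0$ the joint density is infinitely differentiable, and (C1), (C2) and (C5) hold.

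The conditional variance $(1+v^2)^2+\eta^2$ is smallest at $v=0$, so $V_{\rm w}(0)\ge c\,\sigma^2(0)$. By (iv) and Lemma B.2, $V(0)\to1$ as $\eta\to0$, while $\sigma^2(0)=1+\eta^2$. A small enough $\eta$ gives the result. ∎
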